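# A Short Proof That a Team of Stochastic Automata Learns Conjunctive Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**—The convergence of the concept learning algorithm of Sastry, Rajaraman, and Ranjan is reconsidered. A short, self-contained proof is given that, under any level of unbiased noise below 50%, the team converges weakly either to the correct concept or to a state that rejects every value of some attribute. The proof uses only the signs of the coefficients of one polynomial and needs no convergence theorem for games of automata. It is also shown that the second outcome can occur, and that it is excluded when at least half of the examples are labeled positive.

## I. INTRODUCTION

This correspondence deals with the algorithm of [1], in which a team of two-action automata learns a conjunctive concept from noisy examples. The main result of [1] is that, as the learning parameter tends to zero, the team converges weakly either to the correct concept or to a description in which some attribute is given the null set. The latter outcome is recognizable, and the run can then be repeated.

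The argument in [1] has three parts. A general theorem, quoted there without proof, says that the team converges to a mode of its reward matrix. A second theorem shows that noise preserves the modes. A third, proved by a four-case computation, shows that the correct concept is a mode and that every other mode contains a null set.

We replace all three by an inspection of the expected reward, written as a polynomial in the action probabilities. Noise only rescales the coefficients of this polynomial. Their signs determine the modes. The same signs make the mean trajectory monotone after a linear change of variables, which proves its convergence. The only outside tools are Doob's inequalities and the existence and uniqueness theorem for ordinary differential equations (ODEs).

## II. CONCEPT LEARNING UNDER NOISE

There are $N$ attributes with finite value sets $V_1,\dots,V_N$, containing $n$ values in all. We take these sets to be disjoint, so that an *object* $x$ may be treated as a set of $N$ values, one from each $V_i$.

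*Definition 1:* A *conjunctive concept* is a product $A_1\times\dots\times A_N$ with $A_i\subseteq V_i$. The correct concept is denoted by $C^*=A_1^*\times\dots\times A_N^*$ and, as in [1], is nonempty. A value is *right* if it lies in some $A_i^*$ and *wrong* otherwise.

Thus $x\notin C^*$ exactly when $x$ contains a wrong value.

The teacher supplies independent, identically distributed examples, each consisting of an object and a label $+$ or $-$. Let $\rho$ be the probability of the label $+$, and put
$$h(x)=\Pr(x,+)-\Pr(x,-).$$
Our only hypothesis is
$$h(x)>0\ \text{ for } x\in C^*,\qquad h(x)<0\ \text{ for } x\notin C^*. \tag{1}$$

In the model of [1], the object $x$ is drawn with probability $\pi(x)$ and its true label is reversed with probability $\sigma<1/2$. Then
$$h(x)=\pm(1-2\sigma)\pi(x), \tag{2}$$
with the plus sign exactly on $C^*$. So (1) holds when every $\pi(x)$ is positive. The attributes need not be independent. Condition (1) also allows a noise rate $\sigma(x)<1/2$ that varies with the object.

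*Remark 1:* Positivity of $\pi$ is not listed among the assumptions of [1], but the strict inequalities in its Appendix rely on it. For singleton sets $A_i$ they reduce to $\pi(x)>0$. Example 2 below shows that the result is false without it.

## III. THE AUTOMATA TEAM AND ITS CONVERGENCE

### A. The Learning Algorithm

Each value $v$ has an automaton with state $p_v(k)$, initially $1/2$. At instant $k$ the automata independently choose actions $\alpha_v\in\{0,1\}$, with $\alpha_v=1$ (YES) having probability $p_v(k)$. The team labels the next object $x$ positive if $\alpha_v=1$ for all $v\in x$, and negative otherwise. Its reward $\beta$ is 1 if the teacher's label is the same and 0 if not. The linear reward-inaction update, with parameter $\mu\in(0,1)$, is
$$p(k+1)=p(k)+\mu\beta\,[\alpha-p(k)]. \tag{3}$$

The vertices of the cube $[0,1]^n$ represent the choices $(A_1,\dots,A_N)$. Let $p^*$ be the vertex with ones at the right values and zeros at the wrong ones.

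### B. The Reward Polynomial

Rejecting every object earns expected reward $1-\rho$, and accepting $x$ adds $h(x)$. Hence the expected reward in state $p$ is $1-\rho+F(p)$, where
$$F(p)=\sum_x h(x)\prod_{u\in x}p_u .$$
At the vertices these rewards are the entries of the reward matrix. By (2), unbiased noise multiplies $F$ by $1-2\sigma>0$ and so preserves their order. This is Theorem 2 of [1].

Since $F$ is affine in each variable, the expected gain when automaton $v$ chooses YES instead of NO is the partial derivative
$$F_v(p)=\sum_{x\ni v}h(x)\prod_{u\in x,\ u\ne v}p_u . \tag{4}$$

*Definition 2:* A point $p\in[0,1]^n$ is an *equilibrium* if $p_v=1$ whenever $F_v(p)>0$ and $p_v=0$ whenever $F_v(p)<0$. It is *null* if it vanishes on the whole of some $V_i$.

A *mode* is a vertex at which no single automaton can raise the expected reward by changing its action. The modes are therefore the vertices that are equilibria.

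### C. Analysis of the Algorithm

The first theorem is Theorem 3 of [1], extended from the vertices to the whole cube.

*Theorem 1:* Under (1), $p^*$ is the unique equilibrium that is not null. In particular, the correct concept is a mode, and every other mode gives some attribute the null set.

*Proof:* We have $F(p)\le\sum_{x\in C^*}h(x)=F(p^*)$ on the cube, so $p^*$ is an equilibrium. It is not null because $C^*$ is nonempty.

Let $p$ be any equilibrium that is not null. Each attribute has a value of positive probability, so for every $v$ the sum (4) has a nonzero term. If $v$ is wrong, no term is positive. Hence $F_v(p)<0$ and $p_v=0$. If $v$ is right, every term with $x\notin C^*$ now has a zero factor. Hence $F_v(p)>0$ and $p_v=1$. Thus $p=p^*$. ∎

We turn to convergence. Conditioning on $\alpha_v$ gives
$$E[\beta(\alpha_v-p_v)\mid p]=p_v(1-p_v)F_v(p)=:b_v(p). \tag{5}$$
Let $z(t)$ solve $\dot z=b(z)$ with $z(0)=p(0)$. Equivalently,
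$$\frac{d}{dt}\log\frac{z_v}{1-z_v}=F_v(z). \tag{6}$$
The right side is bounded on the cube, so $z(t)$ exists and stays in the open cube for all $t\ge0$.

*Theorem 2:* Assume (1).

1) As $\mu\to0$, the process $t\mapsto p(\lfloor t/\mu\rfloor)$ converges to $z$ in probability, uniformly on bounded intervals, and hence weakly.
2) As $t\to\infty$, $z(t)$ converges to an equilibrium $z(\infty)$. This limit is either $p^*$ or null.

*Proof:* 1) Fix $T$. Let $L$ bound both $|b|$ and the Lipschitz constant of $b$ on the cube, in the Euclidean norm. By (3) and (5),
$$p(k+1)=p(k)+\mu b(p(k))+\mu\xi_k,$$
where the $\xi_k$ are martingale differences with $E|\xi_k|^2\le n$. Put $M=\max_{k\le T/\mu}|\mu\sum_{j<k}\xi_j|$. Doob's $L^2$ inequality gives $EM^2\le4nT\mu$.

The sequence $z(\mu k)$ satisfies the same recursion with $\mu\xi_k$ replaced by an error of norm at most $L^2\mu^2$. So for $k\le T/\mu$ the distances $e_k=|p(k)-z(\mu k)|$ obey
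$$e_k\le M+L^2T\mu+L\mu\sum_{j<k}e_j .$$
By induction,
$$e_k\le(M+L^2T\mu)(1+L\mu)^k\le(M+L^2T\mu)e^{LT}.$$
The last bound tends to zero in mean square, and $z$ moves by at most $L\mu$ between grid points.

2) Let
$$W=\sum_{v\text{ wrong}}z_v,\qquad G=\sum_{x\notin C^*}|h(x)|\prod_{u\in x}z_u .$$
Here $-G$ is the sum of the negative terms of $F(z)$, while $z_vF_v(z)$ is the sum of the terms involving $v$. Therefore $\dot z_v\ge-G$ for every $v$.

If $v$ is wrong, all terms involving $v$ are negative, so $z_v$ decreases and $1-z_v\ge1/2$. Every negative term involves at least one wrong value, so $\dot W\le-G/2$.

It follows that the bounded functions
$$-W\qquad\text{and}\qquad z_v-2W \tag{7}$$
are nondecreasing. They converge, and so does each $z_v$.

If $F_v(z(\infty))$ is positive or negative, then (6) forces $z_v(t)\to1$ or $z_v(t)\to0$, respectively. So $z(\infty)$ is an equilibrium, and Theorem 1 applies. ∎

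This completes the proof of the main result of [1].

*Remark 2:* Weak convergence is meant in the sense usual for this algorithm [2]: first $\mu\to0$ on the time scale $t=\mu k$, and then $t\to\infty$. When $z(\infty)$ is a vertex, so that the team has settled on a concept, it is a mode. A null limit need not be a vertex, however (Example 1). In that case the word "mode" in [1] must be read as "equilibrium."

The analysis in [1] does not say when the correct concept is the outcome. The next theorem, which is not needed above, gives a sufficient condition. It also covers the whole infinite run at a fixed $\mu$.

*Theorem 3:* Assume (1). If $\rho\ge1/2$, then $z(\infty)=p^*$. Whenever $z(\infty)=p^*$,
$$\lim_{\mu\to0}\Pr\Big[\lim_{k\to\infty}p(k)=p^*\Big]=1 .$$

*Proof:* See the Appendix.

*Remark 3:* Under unbiased noise, $\rho\ge1/2$ can be arranged without knowing $\pi$ or $\sigma$. It holds automatically if every object is positive. Otherwise $\sigma<\rho<1-\sigma$. At each instant, choose a label by a fair coin and wait for the next example bearing that label. This replaces $h(x)$ by
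$$\frac{\Pr(x,+)}{2\rho}-\frac{\Pr(x,-)}{2(1-\rho)}=\frac{\pi(x)\,[\Pr(+\mid x)-\rho]}{2\rho(1-\rho)} .$$
Since $\Pr(+\mid x)$ is $1-\sigma$ on $C^*$ and $\sigma$ elsewhere, (1) still holds. The labels are now equally likely, so by Theorem 3 a single run learns $C^*$ with probability tending to one.

## IV. DISCUSSION

The closest earlier argument is that of [1]. The order of the two steps in Theorem 1, wrong values first and right values second, comes from Part II of its Appendix. Formula (4) takes the place of the four reward increments computed there. Rajaraman and Sastry [3] later treated linear attributes and certain disjunctive concepts. We do not consider those extensions.

The larger saving is in the convergence step, for which [1] appeals to a theorem on arbitrary common-payoff games. The general theory [2] obtains the ODE from weak convergence theorems, studies the stability of its rest points, and uses the expected reward as a Lyapunov function. In the present game every null point is a rest point, so the rest points fill whole faces of the cube. A Lyapunov function alone then gives only approach to a set. Convergence to a single point takes a further argument, such as the local Lyapunov function used in [4] for linear congestion and network coordination games. The monotone functions (7) replace both the stability analysis and the Lyapunov arguments. We have not seen them used before.

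The remaining ingredients are standard. Equation (6) is the replicator equation, whose connection with (3) is established in [2] and [5]. Part 1 of Theorem 2 is the usual Doob–Gronwall estimate, written out in full. It is classical that the limit of a convergent interior orbit is a Nash equilibrium; see [6]. The Appendix uses the monotonicity of the expected reward [2] and the stopped supermartingale method [7]. Remark 3 rests on the known tolerance of the balanced error to label noise [8].

Hirota [9] gives sufficient conditions for an orbit to reach a strict equilibrium in general games. His argument also removes one class of actions before treating the rest, but it proceeds through a comparison system, which is not needed here.

## V. EXAMPLES

The first example shows that the null outcome cannot be dropped from Theorem 2. The second justifies Remark 1. Both are noise free.

*Example 1:* Let $V_1=\{a\}$, $V_2=\{r,w,w'\}$, and $C^*=\{a\}\times\{r\}$. Give the objects containing $r,w,w'$ probabilities $1/7,3/7,3/7$. Then
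$$F(p)=p_a(p_r-3p_w-3p_{w'})/7 .$$
By (6), the odds $s=z_r/(1-z_r)$ increase from 1, and the odds of $w$ and $w'$ both equal $s^{-3}$. For each $i$,
$$\frac{d}{dt}\sum_{v\in V_i}\log(1-z_v)=-\sum_{v\in V_i}z_vF_v(z)=-F(z).$$
The two sums of logarithms therefore differ by a constant (similar invariants are used in [4]). The initial condition gives
$$1-z_a=\frac{4}{1+s}\left(\frac{s^3}{1+s^3}\right)^2 .$$
At $s=2$ the right side is $256/243>1$, so $s$ never reaches 2. Thus $1/2\le z_r(\infty)\le2/3$, and Theorem 2 gives $z_a(\infty)=0$.

The limit is null and is not a vertex. It even gives positive probability to the choice $(\emptyset,\{r\})$, which is not a mode.

*Example 2:* Add a right value $a'$ to $V_1$ and a right value $r'$ to $V_2$. Give the three old objects probabilities $1/8,3/8,3/8$, give $\{a',r'\}$ probability $1/8$, and give all other objects probability zero. Then
$$F(p)=[\,p_a(p_r-3p_w-3p_{w'})+p_{a'}p_{r'}\,]/8 .$$
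The choice $(\{a'\},\{r',w\})$ is a mode with no null set, yet it rejects the positive object $\{a,r\}$. The four old coordinates follow the orbit of Example 1 at $7/8$ of the speed, while $z_{a'}$ and $z_{r'}$ tend to 1. So the limit is neither null nor optimal.

## VI. CONCLUSION

The noise tolerance, the description of the modes, and the weak convergence of the algorithm of [1] all follow from the sign pattern (1). The same pattern shows that the correct concept is learned when positive labels are at least as frequent as negative ones. When they are less frequent, either outcome of Theorem 2 must be allowed for, and we have not determined exactly which distributions lead to the null one.

## APPENDIX

*Proof of Theorem 3:* Suppose $\rho\ge1/2$. Then
$$F(z(0))=2^{-N}(2\rho-1)\ge0,\qquad \frac{d}{dt}F(z)=\sum_v z_v(1-z_v)F_v(z)^2\ge0 .$$
If there is a wrong value $v$, the second inequality is strict, because $F_v<0$ in the open cube. If there is none, the first is strict, because $h>0$ everywhere. In both cases $F(z(\infty))>0$. Since $F$ vanishes at null points, Theorem 2 gives $z(\infty)=p^*$.

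Now suppose only that $z(\infty)=p^*$. Put $D(p)=\sum_v|p_v-p_v^*|$, which is affine on the cube, and let $D_k=D(p(k))$. The proof of Theorem 1, applied to $p^*$, shows that $F_v(p^*)$ is positive for right $v$ and negative for wrong $v$. Choose $c,\delta\in(0,1/2)$ so that these signs persist, with $|F_v|\ge2c$, wherever $D<\delta$. By (5),
$$E[D_{k+1}\mid p(0),\dots,p(k)]\le(1-c\mu)D_k\qquad\text{whenever } D_k<\delta . \tag{8}$$

Fix $t$, put $K=\lfloor t/\mu\rfloor$, and let $\tau$ be the first $k\ge K$ with $D_k\ge\delta$. By (8), the sequence $D_{\min(k,\tau)}$, $k\ge K$, is a nonnegative supermartingale. Hence $\Pr[\tau<\infty]\le ED_K/\delta$.

Inequality (8) also gives $E[D_k\mathbf 1_{\{\tau>k\}}]\le(1-c\mu)^{k-K}$ for $k\ge K$. This is summable in $k$, so $D_k\to0$ almost surely on $\{\tau=\infty\}$. Therefore
$$\Pr[p(k)\to p^*]\ge1-ED_K/\delta .$$
As $\mu\to0$, part 1 of Theorem 2 and the boundedness of $D$ give $ED_K\to D(z(t))$. Letting $t\to\infty$ finishes the proof. ∎
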